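# Continuous Memoryless Feedback from Local Relative Positions Can Robustly Avoid Arbitrary Obstacles in the Plane but Not in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cascade safety controller of Liu, Wu, Liu and Jiang for Euler-Lagrange systems requires a distance condition on the ball obstacles. This paper determines when that condition can be dropped for outer-loop laws of the same type. These laws are memoryless, depend continuously on the relative positions of the obstacles within a finite range, and must tolerate a bounded velocity-tracking error.

In dimension $n\ge3$ the condition cannot be dropped. For any prescribed initial clearance and any positive error bound, every such law can be driven to a collision in some finite configuration. For an $L$-Lipschitz law, $O((1+L)^{n+1})$ balls suffice.

In the plane it can be dropped. One Lipschitz law is safe for every obstacle configuration under sufficiently small tracking errors, and it leaves the command unchanged away from the obstacles. Combined with the original inner loop, it enforces the position and speed constraints at a gain independent of the obstacles. This law uses a fixed reference direction, and no rotation-equivariant law can replace it. The results concern safety only, not arrival at a goal.

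## I. Introduction

A safety filter modifies a velocity command so that a robot stays clear of obstacles. Control barrier functions and quadratic programming (QP) are the standard tools for this task [1]. When the filtered velocity is passed to an inner loop, the filter needs two further properties. It must tolerate tracking errors [2], and it must vary regularly enough to be tracked. A QP with several constraints need not be Lipschitz, which has motivated both regularity conditions and reformulations [3], [4].

Liu, Wu, Liu and Jiang [5] obtain both properties for Euler-Lagrange (EL) systems among ball obstacles. Their outer loop reads only the relative positions of nearby centers, and its Lipschitz constant does not depend on the number of balls. They assume a distance condition [5, Assumption 3]: two balls that are both close to a free configuration must have close centers.

Related designs also restrict the geometry. The sensor-based law of [6] assumes separated convex obstacles, and that of [7] assumes a free space of positive reach. The recent robust Lipschitz design of [8] assumes convex obstacles with a prescribed separation. These hypotheses make the barrier inequalities feasible. They do not tell us whether a different law could do without them, for instance by keeping the robot out of places where the inequalities conflict.

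Kvalheim and Koditschek [9] give topological obstructions to rendering a given set safe when the available velocities are restricted. The question here is different: the robot is fully actuated and no invariant set is prescribed, but one law must serve all configurations. I know of no earlier answer to it. In the discrete problem of maze searching, the contrast between two and three dimensions and the value of a compass go back to [10], [11].

This paper answers the question for memoryless, finite-range laws that are continuous in the relative positions.

- For $n\ge3$, no such law is robustly safe for all finite configurations (Theorem 1). For a fixed small error bound, the best Lipschitz constant for $N$ balls grows at least like $N^{1/(n+1)}$ and at most like $N$.
- For $n=2$, one Lipschitz law is safe for all configurations under sufficiently small errors (Theorem 2). Such a law cannot commute with the half-turn (Proposition 1).

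The planar construction uses two familiar ingredients, boundary following [12] and height ridges [13]. The inner loop and the method of estimating its error are taken from [5].

Section II defines the class of laws. Section III proves the lower bounds, Section IV constructs the planar controller, and Section V concludes.

*Notations.* The standard basis is $e_1,\dots,e_n$, and $d_P(q)$ is the distance from $q$ to $P$. In the plane, $J$ is the quarter-turn. Subscripts on $F$ denote partial derivatives, and the 3-jet of $F$ consists of its derivatives of orders $0$ to $3$.

## II. Problem Formulation

Consider the EL system with a force disturbance $|\Delta|\le\bar\Delta$,
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q,\dot q)=u+\Delta,\qquad q\in\mathbb R^n,\tag{1}$$
and the inner loop of [5],
$$u=G(q,\dot q)+C(q,\dot q)v^*-k_D\tilde v,\qquad \tilde v=\dot q-v^*.\tag{2}$$

**Assumption 1.** The coefficients of (1) are locally Lipschitz, $M$ is symmetric with $m_1I\le M\le m_2I$ and $m_1>0$, and $\dot M-2C$ is skew-symmetric.

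**Assumption 2.** The velocity command satisfies $|v_c|\le\bar v_c$ and $|\dot v_c|\le v_c^d$, where $0<\bar v_c<\bar v$.

The obstacles are the open balls of radius $r$ centered at the points of a closed set $P$. The constraints are
$$d_P(q(t))\ge r,\qquad |\dot q(t)|\le\bar v.\tag{3}$$

Fix an initial distance $R>r$ and a sensing range $\rho>R$. The *view* from $q$ is
$$S_P(q)=(P-q)\cup\{x:|x|\ge\rho\}.$$
Let $\mathcal X$ be the compact space of closed sets containing $\{|x|\ge\rho\}$, with the Hausdorff distance $D$. Note that $D(S_P(q),S_P(q'))\le|q-q'|$.

**Definition 1.** A *reactive law* is a continuous map $v^*=\varphi(S,v_c)$, defined for $S\in\mathcal X$ and $|v_c|\le\bar v_c$, with $|\varphi|\le\bar v$. It is

- *$L$-Lipschitz* if $|\varphi(S,v)-\varphi(S',v')|\le L(D(S,S')+|v-v'|)$;
- *transparent* if $\varphi(S,v_c)=v_c$ whenever $d_S(0)\ge R$;
- *odd* if $\varphi(-S,-v_c)=-\varphi(S,v_c)$.

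**Definition 2.** A reactive law is *$d_r$-safe for $P$* if every solution of
$$\dot q=\varphi(S_P(q),v_c(t))+\tilde v(t),\qquad|\tilde v(t)|\le d_r,\qquad d_P(q(0))\ge R,\tag{4}$$
satisfies $d_P(q(t))\ge r$ for all $t\ge0$.

**Remark 1.** The law of [5, Section IV], with equal radii, belongs to this class. In the notation of [5], and for $\rho\ge r+d_f$, it solves a QP with a fixed constraint matrix. The right-hand sides are Lipschitz functions of
$$\min_{x\in S}\ \min\{|x|-r+\phi(l_k^Tx/|x|),\ d_f\}.$$
It is therefore Lipschitz on the collision-free views for which the QP is feasible, and it extends to a Lipschitz map on $\mathcal X$. Proposition 3 of [5] yields $d_r$-safety under the distance condition.

Definition 1 excludes memory and absolute position. In particular, it excludes preprocessing the obstacles on a fixed grid, as suggested in [5, Remark 2].

## III. Lower Bounds

### A. Dimension Three and Higher

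The idea is to place the robot between two plates that slowly approach each other along its path. The law may send the robot in any direction, so the plates are laid out to follow it. They also rise slowly, which lets the path pass over its earlier parts.

**Theorem 1.** *Let $n\ge3$ and let $\varphi$ be any reactive law.*

*(a) For every $d_r>0$ there is a finite $P$ for which $\varphi$ is not $d_r$-safe, even with $v_c\equiv0$. If $\varphi$ is $L$-Lipschitz, one can take $|P|\le K(1+L)^{n+1}$, where $K$ depends only on $n,r,R,\rho,\bar v,d_r$.*

*(b) Let (1) be a point mass, $m\ddot q=u+\Delta$, controlled by (2) with $v^*=\varphi(S_P(q),0)$. For all $k_D,\bar\Delta>0$, there are a finite $P$ and a disturbance $|\Delta|\le\bar\Delta$ that cause a collision, starting from rest with $d_P(q(0))\ge R$.*

*Proof.* We may assume $d_r\le\bar v$. Put $\epsilon=d_r/5$ and $h_0=R+r$. A law of range $\rho$ is also a law of any larger range, with no larger Lipschitz constant. So we may assume $\rho\ge h_0$.

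Write $V(S)=\varphi(S,0)$. By uniform continuity, choose $0<\eta\le r/8$ such that
$$D(S,S')\le3\eta\ \Longrightarrow\ |V(S)-V(S')|\le\epsilon.\tag{5}$$
In the Lipschitz case, take $\eta=\min\{r/8,\epsilon/(3L)\}$.

**Step 1: A model motion.** Write points as $(x,y)\in\mathbb R^{n-1}\times\mathbb R$. Let $\Sigma(h,y)$ be the view of the plates $\mathbb R^{n-1}\times\{\pm h\}$ from $(x,y)$. It does not depend on $x$. Write
$$V(\Sigma(h,y))=(a(h,y),b(h,y)).$$

Start at the origin. In stage $j=0,1,\dots$, use the half-width $h_j=h_0-j\eta$. Stop the whole construction as soon as $h_j-|y|\le r/2$, which happens within $h_0/\eta+1$ stages. Each stage has two parts.

- *Transient.* Follow $(\dot x,\dot y)=(a,b)$ until $|b|\le\epsilon$. Meanwhile $b$ keeps its sign, so this takes time at most $2h_0/\epsilon$. The horizontal length is at most $A=2h_0\bar v/\epsilon$.
- *Cruise.* Hold $y$ fixed and travel a distance $\ell$ at a constant horizontal velocity $u_j$. Choose $u_j$ within $\epsilon$ of $a$ and at distance at least $\epsilon$ from the line $\mathbb Ru_{j-1}$, where $u_{-1}=e_1$. This is possible because $n-1\ge2$.

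Since $|u_j|\le2\bar v$, the sine of the angle between consecutive cruises is at least $\alpha=\epsilon/(2\bar v)$.

**Step 2: The ramp.** Put $Z=\rho+2h_0$. Let $z(t)$ start at $0$ and stay constant during transients. During each cruise, let it increase by $Z$, following a rescaled copy of a fixed smooth step with slope at most $2Z/\ell$. With $h(t)$ the current half-width, define
$$q(t)=(x(t),y(t)+z(t)),$$
$$Q=\bigcup_t\{(x',z(t)\pm h(t)):|x'-x(t)|\le\rho\}.$$

The view of $Q$ from $q(t)$ contains $\Sigma(h(t),y(t))$. Conversely, take a point of $Q$ within distance less than $\rho$ of $q(t)$, generated at time $t'$. Then
$$|x(t')-x(t)|\le2\rho,\qquad|z(t')-z(t)|<Z.$$
So no complete cruise lies between $t$ and $t'$, and $|h(t')-h(t)|\le\eta$.

The motion between these times consists of at most one transient and parts of two consecutive cruises, of lengths $s,s'\ge0$. The two parts have total displacement at most $2\rho+A$. The angle bound then gives $s,s'\le(2\rho+A)/\alpha$. Choose
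$$\ell=\max\left\{\frac{4Z(2\rho+A)}{\alpha\eta},\ \frac{4Z\bar v}{\epsilon}\right\}.$$
Then $|z(t')-z(t)|\le\eta$, and $|\dot z|\le\epsilon$. Hence the view of $Q$ from $q(t)$ is within $2\eta$ of $\Sigma(h(t),y(t))$.

**Step 3: The balls.** Let $P$ consist of the points of $(\eta/\sqrt n)\mathbb Z^n$ within distance $\eta$ of $Q$. Then
$$D\big(S_P(q(t)),\Sigma(h(t),y(t))\big)\le3\eta.\tag{6}$$
The model motion, the ramp and (5) together give
$$|\dot q-V(S_P(q))|\le\sqrt2\,\epsilon+\epsilon+\epsilon\le d_r.$$
By (6), the initial distance to $P$ is at least $h_0-3\eta\ge R$. The final distance is at most $r/2+3\eta<r$. Thus $q$ is a colliding solution of (4).

There are $O(\eta^{-1})$ stages, each of horizontal length $O(\eta^{-1})$. Cut them into $O(\eta^{-2})$ pieces of horizontal length at most one. On each piece, $h$ is constant and $z$ varies by $O(\eta)$, so the piece contributes $O(\eta^{1-n})$ grid points. Therefore $|P|=O(\eta^{-n-1})$, which proves (a).

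**Step 4: The point mass.** The closed loop is
$$\tau\ddot q+\dot q=V(S_P(q))+\Delta/k_D,\qquad\tau=m/k_D.$$
Take $d_r=\min\{\bar v,\bar\Delta/k_D\}$ and change the transients as follows.

First follow $\tau\ddot x+\dot x=a$ and $\tau\ddot y+\dot y=b$. The function $\tau\dot y^2/2-\int_0^yb$ has derivative $-\dot y^2$. If the construction does not stop, then $y$ is bounded and $\dot y$ is square-integrable. Barbalat's lemma [14] gives $\dot y\to0$, then $\ddot y\to0$, and hence $b\to0$.

Once $|\dot y|$ and $|b|$ are small enough, brake by $\tau\ddot y+\dot y=-\epsilon\operatorname{sgn}\dot y$. This stops $y$ in finite time, within distance $\tau|\dot y|$, and $|b|\le\epsilon$ throughout. Next hold $y$ fixed and use
$$\tau\ddot x+\dot x=u_j+\epsilon\frac{u_j-\dot x}{|u_j-\dot x|}$$
until $\dot x=u_j$, which also takes finite time.

These maneuvers deviate from $(a,b)$ by at most $2\sqrt2\,\epsilon$. The finitely many transients do not depend on $\ell$, so let $A$ be their largest horizontal length. Increase $\ell$ until $|\dot z+\tau\ddot z|\le\epsilon$. Steps 2 and 3 now apply, with total error at most $(2\sqrt2+2)\epsilon\le d_r$. ∎

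**Remark 2.** In the qualitative statement of (a), continuity is unnecessary if the view is measured with error. Let $V$ be any bounded map on $\mathcal X$, and allow measurement errors of size $5\eta$. In Step 1, define $(a,b)$ by linear interpolation of the values of $V$ at the heights $y\in\eta\mathbb Z$. Switching rapidly between the two corresponding measured views produces a trajectory uniformly close to $q$. That trajectory also collides.

### B. Laws Without a Reference Direction

Every law that commutes with orthogonal transformations is odd. In the plane, commuting with rotations already suffices. For odd laws, a straight corridor gives a stronger bound.

**Proposition 1.** *Let $n\ge2$ and $d_r>0$. Every odd reactive law fails to be $d_r$-safe for some finite $P$. If it is $L$-Lipschitz, one can take $|P|\le K(1+L)^2$, with $K$ as in Theorem 1.*

*Proof.* Choose $\epsilon,h_0,\eta$ as above, again with $\rho\ge h_0$. Put $h(s)=h_0-\eta s/(2\rho)$ and
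$$P=\{k\eta e_1\pm h(k\eta)e_2:\ k\in\mathbb Z,\ |k|\le4\rho h_0/\eta^2\}.$$
For $s\ge0$ with $h(s)\ge r/2$, the view from $se_1$ is within $2\eta$ of the view of two parallel lines $\mathbb Re_1\pm h(s)e_2$. The latter view is symmetric about the origin, so $V$ vanishes on it. By (5), the path $q(t)=\epsilon te_1$ solves (4) with $|\tilde v|\le2\epsilon$ until it collides. ∎

### C. A Law for a Bounded Number of Obstacles

The next result shows that polynomial growth in $N$ is all that can be forced.

**Proposition 2.** *For every $n$ and $N$, there is a transparent $O(N)$-Lipschitz reactive law that is $d_r$-safe whenever $|P|\le N$ and $d_r<\bar v_c/\sqrt n$. The implied constant depends only on $n,r,R,\rho,\bar v_c$.*

*Proof.* Put $\delta=(R-r)/(4\sqrt n)$, and let $\|t\|$ be the distance from $t$ to $\delta\mathbb Z$. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,R]$ and to $0$ on $[\rho,\infty)$. Define
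$$V_j(S)=\frac{\bar v_c}{\sqrt n}\left(2\max_{x\in S}\ \chi(|x|)\max\{0,\ 1-2N\|x_j\|/\delta\}-1\right).\tag{7}$$
Use $V$ when $d_S(0)\le(3R+r)/4$, use $v_c$ when $d_S(0)\ge R$, and interpolate linearly in between.

Suppose a solution reaches a point $q^0$ at distance $(R+r)/2$ from its nearest center $p$. On the cube $\max_j|q_j-q_j^0|\le\delta$, the law equals $V$, and $r<d_P(q)\le|q-p|<R$. Within this cube, $V_j=\bar v_c/\sqrt n$ on the hyperplanes $q_j\in p_j+\delta\mathbb Z$.

Since $|P|\le N$, some number $t_j$ satisfies $\|p'_j-t_j\|\ge\delta/(2N)$ for all $p'\in P$. Then $V_j=-\bar v_c/\sqrt n$ on the hyperplanes $q_j\in t_j+\delta\mathbb Z$. The first family cannot be crossed downward, and the second cannot be crossed upward. So the solution stays in the cube. ∎

**Remark 3.** If absolute position is allowed, replace (7) by $V_j=(\bar v_c/\sqrt n)\sin(2\pi q_j/\delta)$. The same proof then works for every $P$. The obstruction in Theorem 1 is therefore one of information, not of actuation.

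## IV. Controller Design in the Plane

Let $n=2$. We replace the distance to the obstacles by a smooth height function $F$. The law attracts the robot to the curve $F=0$, which it can cross only near critical points of $F$. Such a point can be approached in two ways: along the curve, or down a ridge of $F$.

Each route is closed by a *valve*, a pair of zones in which the tangential velocity has opposite signs. A valve needs an oriented curve. The direction $e_1$ orients every ridge except the vertical ones, and we bend those so that they never reach the region far from the obstacles.

### A. The Height Function

Fix $0<\varrho<\min\{(R-r)/8,\rho-R\}$ and a smooth probability density $\omega$ supported in the disc of radius $\varrho$. Define
$$f=-\frac1{\min\{R,\max\{r,d_P\}\}},\qquad F=A\left(\omega*f+\frac2{R+r}\right).$$

**Proposition 3.** *There are constants $A$ and $B\ge1$, independent of $P$, such that:*

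*(a) $F<-1$ where $d_P\le r$, and $F>1$ where $d_P\ge R$;*

*(b) $|D^kF|\le B$ for $1\le k\le4$, and $F_{11}+F_{22}\le-4$ where $|F|\le1$;*

*(c) the 3-jet of $F$ at $q$ is a Lipschitz function of $S_P(q)$, the same function for all $P$.*

*Proof.* For large $A$, we have $F<-1$ where $d_P\le r+2\varrho$ and $F>1$ where $d_P\ge R-2\varrho$. This proves (a). It also shows that, where $|F|\le1$, the convolution uses only points with $r<d_P<R$.

Near such points, $f$ is an infimum of functions $-1/|x-p|$ with $|x-p|<R$. Each has Laplacian $-|x-p|^{-3}\le-R^{-3}$. A continuous infimum of superharmonic functions is superharmonic, so the Laplacian of $f$ is at most $-R^{-3}$ in the sense of distributions. Taking $A\ge4R^3$ gives the Laplacian bound.

The derivative bounds follow by differentiating $\omega$. Since $R+\varrho<\rho$, the values of $f$ within $\varrho$ of $q$ are uniformly Lipschitz functions of the view. This gives (c). ∎

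### B. The Time-Reversed Field

It is convenient to construct a field $U$ whose negative will be the control law. We choose positive parameters
$$\ell,\quad\mu,\quad\delta,\quad c,\quad\eta,\quad\epsilon$$
in this order. Each is sufficiently small in terms of $B$ and its predecessors. The letter $K$ now denotes constants depending only on $B$, while $K_\delta$ may also depend on $\ell,\mu,\delta$.

**The normal direction.** Let $H=D^2F$, with eigenvalues $\lambda_1\le\lambda_2$. On
$$\Omega=\{|F|<1,\ \lambda_2>-3/2\},$$
we have $\lambda_1<-5/2$ and $\lambda_2-\lambda_1>1$. So the unit eigenvector $E$ of $\lambda_1$ is smooth up to sign, and
$$H=\lambda_2I+(\lambda_1-\lambda_2)EE^T.\tag{8}$$

Where $F_{22}\ge-1$, we have $F_{11}\le-3$, so (8) gives $|E_1|>|E_2|$. There we choose $E_1>0$. Let $\chi=\chi(F_{22})\in[0,1]$ be smooth, equal to $0$ for $F_{22}\le-1$ and to $1$ for $F_{22}\ge-1/2$. Put
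$$\nu=\frac{\chi e_1+(1-\chi)E}{|\chi e_1+(1-\chi)E|}.$$
When $\chi>0$, the Rayleigh quotient of $H$ increases from $\lambda_1$ to $F_{11}$ along the arc from $E$ to $e_1$. Hence $\nu^TH\nu\le-5/2$ throughout $\Omega$.

**The bent ridge.** Let $\psi$ be smooth and nondecreasing, zero on $(-\infty,5\delta]$, and larger than $B$ on $[6\delta,\infty)$. The ridge is the zero set of
$$\xi=(\nabla F-\psi(F)e_1)\cdot\nu.$$
Call a point *low* if $F\le5\delta$. At low points of $\Omega$,
$$\xi=\nabla F\cdot\nu,\qquad|\nabla\xi-H\nu|\le K|\nabla F|,\qquad|\nabla\xi|+|D^2\xi|\le K.\tag{9}$$
Where $F_{22}>-1/2$, we have $\nu=e_1$ and $\xi=F_1-\psi(F)$. Consequently, in $\Omega$,
$$\xi=0,\ F_{22}>-\tfrac12\quad\Longrightarrow\quad F<6\delta,\quad\nu\cdot\nabla\xi=F_{11}-\psi'(F)\psi(F)\le-3.\tag{10}$$

**The field.** Fix a Lipschitz valve profile $s:\mathbb R\to[-1,1]$. It vanishes outside $[1,4]$, equals $1$ on $[7/4,9/4]$, and equals $-1$ on $[11/4,13/4]$.

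Where $\nabla\xi\ne0$, let $T$ be a unit vector perpendicular to $\nabla\xi$, and define
$$\vartheta=\min\{F/\delta,\ |T_1|/\mu\},$$
$$U_T=\xi\nu+\Big(\frac\mu B\,\nabla F\cdot T+s(\vartheta)T_1\Big)T.$$
Neither $U_T$ nor $\nu\cdot\nabla\xi$ depends on the signs chosen for $\nu$ and $T$.

Let $\beta\in[0,1]$ be a product of Lipschitz cutoffs. It equals $1$ on
$$\Omega'=\{|F|<1/2,\ \lambda_2>-1,\ \nu\cdot\nabla\xi<-1\},$$
and vanishes unless $|F|\le3/4$, $\lambda_2\ge-5/4$ and $\nu\cdot\nabla\xi\le-1/2$. Put
$$U_+=\beta U_T+(1-\beta)\nabla F.$$

Where $F\le\delta$ and $\beta>0$, we have $s(\vartheta)=0$ and
$$|\det(\nu,T)|=|\nu\cdot\nabla\xi|/|\nabla\xi|\ge1/K,\qquad\nabla F\cdot U_T=(\nabla F\cdot\nu)^2+\frac\mu B(\nabla F\cdot T)^2.$$
So there is $k=k(B,\mu)>0$ such that
$$\nabla F\cdot U_+\ge k|\nabla F|^2,\qquad|U_+|\le2|\nabla F|\qquad\text{where }F\le\delta.\tag{11}$$

Finally, let $\operatorname{sat}$ denote clipping to $[-1,1]$. Let $\zeta:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Define
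$$U=\operatorname{sat}(F/\eta)\,U_++\zeta(F/\eta)\,s(|\nabla F|/c)\,\frac{J\nabla F}{|\nabla F|}.\tag{12}$$
The cutoffs vanish near every singularity of these formulas. Thus $U$ is a bounded Lipschitz function of the 3-jet of $F$.

### C. The Two Valves

A *reverse path* is an absolutely continuous path with $|\dot q-U(q)|\le\epsilon$ almost everywhere. We will show that no reverse path leads from $F=-1/2$ to $F=1/2$.

Both valves rely on the following identity. Let $\gamma$ be a unit-speed curve with signed curvature $\kappa$, and write $q=\gamma(\sigma)+yJ\gamma'(\sigma)$ with $|\kappa y|<1$. Then
$$(1-\kappa y)\,\dot\sigma=\dot q\cdot\gamma'(\sigma).\tag{13}$$
Suppose the right side is positive whenever $\sigma$ lies in one open interval, and negative whenever it lies in another. Then $\sigma$ cannot cross both intervals in the same direction. Closed curves are parametrized periodically.

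**Proposition 4.** *If a reverse path starts on $F=-1/2$ and has $F=2\eta$ at time $t_1$, then $|\nabla F(q(t_1))|\le5c$.*

*Proof.* Suppose not. Let $t_0<t_1$ be the last time with $|\nabla F|=c$, or the initial time if there is none. On $[t_0,t_1]$ we have $|\nabla F|\ge c$. For $\epsilon\le kc/4$, (11) and (12) give
$$\dot F\ge kc^2/4\ \text{ if }\ \eta/2\le F\le\delta,\qquad\dot F<0\ \text{ if }\ F\le-\eta/2.$$
Since $F(q(t_1))=2\eta$, it follows that $-\eta/2<F\le2\eta$ on $[t_0,t_1]$. In particular, $|\nabla F(q(t_0))|=c$.

The times with $F\ge\eta$ form a final interval of length at most $4\eta/(kc^2)$. For small $\eta$, the value of $|\nabla F|$ changes by less than $c$ during that interval. Hence there is a subinterval on which $|F|\le\eta$ and $|\nabla F|$ passes from $c$ to $4c$ while staying in $[c,4c]$.

On this subinterval, the path stays within $2\eta/c$ of a regular component $\gamma$ of $\{F=0,\ |\nabla F|>c/2\}$. Its curvature is at most $2B/c$, so (13) applies when $\eta$ is small. Orient it by $\gamma'=J\nabla F/|\nabla F|$.

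Between the initial and final values of $\sigma$, the function $|\nabla F(\gamma(\sigma))|/c$ takes both values $2$ and $3$. Since $|U_+|\le8c$, the quantity $\dot q\cdot\gamma'$ is close to $1$ near the first parameter and close to $-1$ near the second. This contradicts (13). ∎

**Proposition 5.** *No reverse path leads from $F=-1/2$ to $F=1/2$.*

*Proof.* Suppose one does. Let $t_1$ be the last time with $F=2\eta$ before it reaches $F=1/2$. From then on, $F\ge2\eta$ and $U=U_+$. Let $\mathcal C$ be the component of $\{F\ge-\delta\}$ containing this part of the path.

**Step 1: The Hessian at low, nearly critical points.** We claim that
$$x\in\mathcal C,\quad F(x)\le5\delta,\quad|\nabla F(x)|\le\ell\quad\Longrightarrow\quad\lambda_2(x)\ge-1/32.\tag{14}$$
Otherwise, at distance $t\le1/(32B)$ from $x$, Taylor's formula gives
$$F\le5\delta+\ell t-t^2/96.$$
For small $\ell$ and $\delta$, this is less than $-\delta$ on the circle $t=1/(32B)$ and less than $1/2$ inside it. That is impossible, because $\mathcal C$ is connected and contains a point with $F=1/2$.

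**Step 2: The path starts next to the ridge.** By Proposition 4 and (14), the point $q(t_1)$ lies in $\Omega$. By (9), $|\xi(q(t_1))|\le5c$, and the derivative of $\xi$ in the direction $\nu(q(t_1))$ is at most $-2$ within distance $3c$. Let $x_0$ be the nearest zero of $\xi$. Then
$$|x_0-q(t_1)|\le3c,\qquad x_0\in\Omega'\cap\mathcal C,\qquad|F(x_0)|\le\delta/2,\qquad|\nabla F(x_0)|\le\ell.$$

Let $\gamma$ be the maximal unit-speed parametrization of the component of $\{\xi=0\}\cap\Omega'$ through $\gamma(0)=x_0$. Let $I$ be the maximal interval containing $0$ on which
$$F(\gamma)\ge-\delta,\qquad\vartheta(\gamma)\le4.$$
Then $\gamma(I)\subset\mathcal C$. Moreover, on $\gamma(I)$,
$$F\ge5\delta\quad\Longrightarrow\quad|T_1|\le4\mu.\tag{15}$$

**Step 3: The ridge stays regular and stays below $6\delta$.** We prove that every point of $\gamma(I)$ satisfies
$$F<6\delta,\qquad\lambda_2\ge-1/4,\qquad\nu\cdot\nabla\xi\le-2.\tag{16}$$
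By (10), this holds at any point of the ridge with $F_{22}\ge-1/4$.

By symmetry, consider $x=\gamma(\sigma)$ with $\sigma\ge0$. By continuity, it suffices to prove (16) at $x$ under the additional hypothesis that $F\le7\delta$ on $\gamma([0,\sigma])$. Put
$$\Gamma=\gamma([\max\{0,\sigma-\ell\},\sigma]).$$

*Case 1: $\sigma\ge\ell$, and $\Gamma$ contains no low subarc of length $\mu$.*

Low arcs have curvature at most $K$, by (9) and $|\nabla\xi|\ge1$. Together with (15), this gives $|T_1|\le K\mu$ on all of $\Gamma$.

So there is a vertical segment of length $\ell/2$, ending at $x$, all of whose points are within $K\mu$ of $\Gamma$. On this segment, $|F|\le7\delta+K\mu$. A second difference along it yields
$$|F_{22}(x)|\le K\mu/\ell^2+B\ell\le1/4.$$
Thus (16) holds.

*Case 2: $\sigma<\ell$, or $\Gamma$ contains a low subarc of length $\mu$.*

There is a low point $x'\in\Gamma$ with $|\nabla F(x')|\le\ell$. If $\sigma<\ell$, take $x'=x_0$. Otherwise, the mean value theorem gives a point of the low subarc with $|\nabla F\cdot T|\le6\delta/\mu$. At that point $\nabla F\cdot\nu=0$ and $|\det(\nu,T)|\ge1/K$, so $|\nabla F|\le K\delta/\mu\le\ell$.

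By (14) and the derivative bounds, throughout $\Gamma$ we have
$$|\nabla F|\le2B\ell,\qquad\lambda_2\ge-1/16.$$
If $x$ is low, (16) follows from (9) and $\nu^TH\nu\le-5/2$.

If $x$ is not low, some $x''\in\Gamma$ has $F(x'')=5\delta$. By (15) and (9), at $x''$ we have $|\partial_2\xi|\le K\mu$, and hence $|(H\nu)_2|\le K\ell$.

Write $\nu=pe_1+p'E$, where $p,p'\ge0$ and $p+p'\ge1$. By (8),
$$(H\nu)_2=\big(p(\lambda_1-\lambda_2)E_1+p'\lambda_1\big)E_2.$$
Both terms in the parentheses are nonpositive, and $E_1>1/\sqrt2$ when $p>0$. Their sum therefore has absolute value at least $1/2$, which gives $|E_2|\le K\ell$.

It follows that $F_{22}(x'')=\lambda_1E_2^2+\lambda_2E_1^2\ge-1/8$. Hence $F_{22}(x)\ge-1/8-B\ell\ge-1/4$, and (16) holds.

**Step 4: The path cannot leave this part of the ridge.** By (16), a neighborhood of $\gamma(I)$ of radius $1/K_\delta$ lies in $\Omega'$. The first two derivatives of $\xi$ are bounded there by $K_\delta$. Thus $\gamma$ extends past each finite endpoint of $I$, and at such an endpoint either $F=-\delta$ or $\vartheta=4$.

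For some $y_0\ge1/K_\delta$, the map $(\sigma,y)\mapsto\gamma(\sigma)+yJ\gamma'(\sigma)$ is a local diffeomorphism from $I\times[-y_0,y_0]$ into $\Omega'$, with $|\xi|\ge|y|$. Lift the path to these coordinates, starting from $\sigma=0$ at time $t_1$.

While the lift remains in this strip, $U=U_T$. Since $\nabla\xi\cdot T=0$,
$$\tfrac12\tfrac d{dt}\xi^2\le-\xi^2+K_\delta\epsilon|\xi|.$$
For small $\epsilon$, this gives $|y|\le|\xi|\le5c<y_0$. So the lift cannot leave through a side of the strip. It cannot reach an endpoint with $F=-\delta$ either, since $F(q)>0$ and $5Bc<\delta$.

Suppose it reaches an endpoint with $\vartheta=4$. Since $\vartheta(x_0)\le1/2$, it must traverse an arc on which $\vartheta\ge1$ and $\vartheta$ passes from $1$ to $4$. On that arc $|\gamma_1'|\ge\mu$, so $\gamma_1'$ has constant sign. Near the parameters where $\vartheta=2$ and $\vartheta=3$, we have $|\gamma'_1|\ge7\mu/4$ and, respectively,
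$$|\dot q\cdot\gamma'\mp\gamma_1'|\le\mu+K_\delta c+\epsilon<7\mu/4.$$
Thus $\dot q\cdot\gamma'$ has opposite signs in the two zones, contradicting (13).

The lift therefore stays in the strip. By (16), $F(q)\le6\delta+5Bc<1/2$ after time $t_1$. This is the desired contradiction. ∎

### D. Synthesis of the Cascade Controller

**Theorem 2.** *Let $n=2$, $0<r<R<\rho$ and $0<\bar v_c<\bar v$. There are $d_r\in(0,\bar v-\bar v_c]$, $L<\infty$ and a transparent $L$-Lipschitz reactive law that is $d_r$-safe for every closed set $P$.*

*Moreover, suppose Assumptions 1 and 2 hold, and use this law in (2) with*
$$k_D>\sqrt{\frac{m_2}{m_1}}\ \frac{\bar\Delta+m_2L(\bar v+v_c^d)}{d_r}.\tag{17}$$
*Then every solution of (1) with $d_P(q(0))\ge R$ and $\tilde v(0)^TM(q(0))\tilde v(0)\le m_1d_r^2$ satisfies (3) for all $t\ge0$.*

*Proof.* Let $\theta:\mathbb R\to[0,1]$ be Lipschitz, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Choose $g>0$ with $g|U|\le\bar v_c$ for all views. Set
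$$\varphi=\theta(F)v_c-(1-\theta(F))\,gU,\qquad d_r=\min\{g\epsilon,\ \bar v-\bar v_c\}.$$
By Proposition 3, this is a transparent Lipschitz reactive law, and $|\varphi|\le\bar v_c$.

A colliding solution of (4) would contain a piece leading from $F=1/2$ to $F=-1/2$ within $\{|F|\le1/2\}$. Reversing time and rescaling it by $g$ would give a reverse path excluded by Proposition 5. So the law is $d_r$-safe for every $P$.

For the cascade, put $W=\tilde v^TM\tilde v/2$. Equations (1) and (2), together with skew-symmetry, give almost everywhere
$$\dot W\le-k_D|\tilde v|^2+|\tilde v|\big(\bar\Delta+m_2L(|\dot q|+v_c^d)\big).$$
On the level $W=m_1d_r^2/2$, we have $\sqrt{m_1/m_2}\,d_r\le|\tilde v|\le d_r$ and $|\dot q|\le\bar v$. By (17), $\dot W<0$ on and near this level.

Hence $|\tilde v|\le d_r$ for all time. This gives the speed bound and global existence, and $d_r$-safety gives the position bound. ∎

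**Remark 4.** The constants in Theorem 2 are not optimized, and the admissible error $d_r$ may be small. The law may also hold a robot that has come within distance $R$ of a center, regardless of later commands.

## V. Conclusions

For $n\ge2$, a single reactive law that is safe for all obstacle configurations, with some positive error margin, exists exactly when $n=2$. The distance condition of [5] can therefore be removed for systems with two degrees of freedom by changing the outer loop. With three or more, it cannot be removed by any memoryless law that is continuous in the local relative positions, however conservative the law is.

For $n\ge3$ and a fixed $0<d_r<\bar v_c/\sqrt n$, the best Lipschitz constant for $N$ balls lies between the orders $N^{1/(n+1)}$ and $N$. The exact exponent remains open.
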